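# Consensus as a Feedback Nash Equilibrium: Directed Networks of Conformists Approximate Convex Quadratic Opinion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Members of a directed social network control the rates of change of their opinions. Each is a conformist: it pays for its effort and, with nonnegative weights, for its squared differences from its neighbors. In the open-loop Nash equilibrium, every opinion is a weighted average of the initial opinions. We show that linear feedback equilibria have no such structure. Take any game with the same dynamics whose state costs are positive semidefinite quadratic forms in the differences of opinion, and any horizon on which its linear feedback equilibrium exists. We approximate this equilibrium arbitrarily well by replacing each player with a finite community of conformists. Consequently, a network can agree on a value arbitrarily far outside the range of its initial opinions, and two nearly agreeing leaders can polarize their followers. For stationary equilibria, Kalman's inequality is necessary for a consensus protocol to arise, and its strict form is sufficient up to approximation with added agents. We also construct a stationary equilibrium in which the only leader is ignored forever, although every agent is linked to it by a path. The networks are specially designed, with asymmetric weights of very different sizes.

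## I. Introduction

Can a committee agree on a position more extreme than any of its members held? Can two moderate leaders have polarized followers? Can a group that hears a teacher learn nothing? In averaging models such as [4] and [5], the answer is no. Accounting for cleavage in a connected community is an old problem of the subject [6], and it is usually addressed by adding an ingredient such as bounded confidence [7] or antagonistic ties [8].

Niazi, Özgüler and Yıldız [1] derive opinion dynamics from motives instead of postulating an update rule. In their differential game, each agent dislikes disagreeing with its neighbors and dislikes changing its opinion quickly. They compute the open-loop Nash equilibrium and conclude that, in the absence of stubbornness, their two representative networks reach the average opinion and the leader's opinion, respectively. Their underlying question is which collective behavior can emerge from such independent motives.

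We study this question when agents observe the current opinions and react to them. An agent may then misplace its own opinion in order to move others. We prove that this possibility is enough for communities of conformists to imitate players with *arbitrary* convex quadratic motives in the differences of opinion (Theorem 1). All three questions above then have positive answers (Theorems 2–4), with no negative weights and no change in the form of the costs in [1].

The multi-issue extension [2] and the variant [3] use open-loop strategies, and [3] lists feedback strategies as future work. A stochastic version on the two topologies of [1] is treated by a path-integral method in [9]. Closed-loop equilibria of related flocking games have been computed on vertex-transitive graphs [10], [11] and on directed chains [12]. We know of no earlier description of their possible behavior on general weighted networks. The inverse problem with unrestricted quadratic costs is solved in the frequency domain in [13] and, for games, in [14]. Our contribution to it is that conformist costs suffice. In spirit, Theorem 1 resembles the "anything goes" theorems of economic theory [15], [16].

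Section II poses the game and states the main theorem. Section III treats networks without and with leaders. Section IV describes the construction, and Section V concludes. Proofs are in the Appendix.

## II. A Game of Opinion Dynamics with Feedback

There are at least two agents, divided into a set $N$ of *players* and a possibly empty set $Z$ of *leaders*. Agent $i$ has an opinion $x_i\in\mathbb R$. Leaders listen to nobody and keep their opinions. Player $i$ chooses $u_i=\dot x_i$ to minimize
$$L_i^T=\frac12\int_0^T\big(x'Q_ix+u_i^2\big)\,dt, \tag{1}$$
where a prime on a vector or matrix denotes transpose. We speak of a *quadratic game* if $Q_i\succeq0$ and $Q_i\mathbf 1=0$ for all $i$. It is a *network* if
$$x'Q_ix=\sum_{j\ne i}w_{ij}(x_i-x_j)^2,\qquad w_{ij}\ge0. \tag{2}$$
Player $i$ *listens to* $j$ if $w_{ij}>0$. A network is *complete* if every player listens to every other agent. Networks are the games of [1] with all stubbornness parameters equal to zero.

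The following fact is standard [17, Cor. 6.5], [18, Ch. 8].

**Lemma 1.** *Let $f_i=P_ie_i$, and let $F$ have rows $f_i'$ for $i\in N$ and zero rows for $Z$. If*
$$\dot P_i=Q_i+f_if_i'-F'P_i-P_iF,\qquad P_i(0)=0,\quad i\in N, \tag{3}$$
*has a solution on $[0,T]$, then $\dot x(t)=-F(T-t)x(t)$ is a feedback Nash equilibrium. It is the only one in linear strategies.*

When there are leaders, the $Z\times Z$ entries of $P_i$ affect nothing else, and we discard them. When there are none, we consider (3) on symmetric matrices that annihilate $\mathbf 1$. A matrix $F$ with $F\mathbf 1=0$ is called *stable* if the eigenvalues of $F_{NN}$ in the first case, or of the map induced on $\mathbb R^N/\mathbb R\mathbf 1$ in the second, have positive real parts.

A game is *regular* if the solution of (3) exists for all time and converges to a rest point at which the Jacobian is Hurwitz and $F$ is stable. In a regular game, as $t\to\infty$ and $T-t\to\infty$, the equilibrium opinions converge to the *long-run opinions* $\lim_{s\to\infty}e^{-Fs}x(0)$. Regularity survives small changes in the weights. Conclusions about regular networks are therefore robust and involve no selection among linear equilibria.

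On the infinite horizon, consider a constant $F$ with $F\mathbf 1=0$ and zero leader rows. It is a *stationary equilibrium* if
$$\liminf_{T\to\infty}\big[L_i^T(\text{deviation})-L_i^T(\text{no deviation})\big]\ge0$$
for every player $i$, every initial profile and every locally square integrable deviation $u_i$, while the other players follow $-Fx$.

*Remark 1.* The open-loop solution of [1] is
$$x(t)=\cosh\big(\sqrt W(T-t)\big)\cosh\big(\sqrt WT\big)^{-1}x(0),$$
where $W$ is the Laplacian of the network. It equals $\mathbb E[e^{-\sigma W}]x(0)$, where $\sigma$ is the exit time from $(0,2T)$ of a Brownian motion with variance parameter $2$ started at $t$. Open-loop opinions are thus convex combinations of the initial ones. They approach the leader's opinion when there is a single leader to which every player has a path.

**Theorem 1.** *Consider a quadratic game for which (3) is solvable on $[0,T]$, and let $0<\delta<T$. There is a complete network with the same leaders, whose players are partitioned into finite communities $N_i\ni i$, $i\in N$, with the following properties.*

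*(i) Its system (3) is solvable on $[0,T]$. For all initial opinions in $[0,1]$, its equilibrium trajectory satisfies*
$$|x_j(t)-\bar x_i(t)|\le\delta\qquad(i\in N,\ j\in N_i) \tag{4}$$
*for $\delta\le t\le T$. Here $\bar x$ is the equilibrium trajectory of the given game, started from the initial opinions of the agents in $N\cup Z$.*

*(ii) If the given game is regular, then so is the network, and the long-run opinions also satisfy (4).*

## III. Games with a Prescribed Nash Solution

### A. Consensus in a complete network

Suppose there are no leaders. If $F$ is stable, then $e^{-Ft}\to\mathbf 1\pi'$. The consensus is $\pi'x(0)$, and $\pi_i$ is the *social power* of agent $i$. Put
$$S_i(s)=s\,[(sI+F)^{-1}]_{ii},$$
so that $S_i(0)=\pi_i$.

**Theorem 2.** *Let $\delta>0$ and $n\ge2$.*

*(i) Every stable stationary equilibrium of a quadratic game without leaders satisfies $|S_i(\mathrm i\omega)|\le1$ for all $i$ and all real $\omega$. In particular, $|\pi_i|\le1$.*

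*(ii) Conversely, let $F$ be a stable $n\times n$ matrix such that*
$$\inf_{\omega}\,(1+\omega^2)\big(1-|S_i(\mathrm i\omega)|^2\big)>0,\qquad i=1,\dots,n. \tag{5}$$
*Then some complete network with $n$ communities has a stable stationary equilibrium that satisfies (4) for all $t\ge\delta$, with $\bar x(t)=e^{-Ft}\bar x(0)$.*

*(iii) Every $\pi\in[-1,1]^n$ with $\sum_i\pi_i=1$, padded with zeros, is within $\ell^1$ distance $\delta$ of the social power vector of a stable stationary equilibrium of a complete network.*

*(iv) For each $M$ there is $\theta_M>0$ with the following property. If also $\sum_i|\pi_i|\le M$ and $\max_i|\pi_i|\le\theta_M$, then the network in (iii) can be chosen regular, and the equilibrium can be taken to be the limit of its finite-horizon equilibria.*

*Remark 2.* Fix any real $c$ and a large even $n$. Give half of the agents initial opinion $1$ and power $2c/n$, and the others initial opinion $0$ and power $2(1-c)/n$. By (iv), a regular complete network with all initial opinions in $\{0,1\}$ can reach a consensus arbitrarily close to $c$.

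*Remark 3.* Part (i) is Kalman's inequality [13]. By (iii), it is essentially the only restriction on social powers. In open loop, social powers are nonnegative.

### B. Consensus under leaders

**Theorem 3.** *Let $\Theta$ be a real $n\times p$ matrix with unit row sums, and let $\delta>0$. There is a regular complete network with $p$ leaders and $n$ communities such that, for all leader opinions $z\in[0,1]^p$, every member of community $i$ has a long-run opinion within $\delta$ of $(\Theta z)_i$.*

*Remark 4.* Take the rows $(25,-24)$ and $(-24,25)$. Leaders at $0.49$ and $0.51$ then split their followers into two camps near $0.01$ and $0.99$, although every follower wishes to agree with everybody.

**Theorem 4.** *There is a network with a single leader that has the following properties.*

*(i) Every player listens to every other player, and one player also listens to the leader.*

*(ii) It has a stationary equilibrium in which no strategy depends on the leader's opinion. The players converge to a consensus determined by their own initial opinions alone.*

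*Remark 5.* If the players start at $1$ and the leader at $0$, they stay there forever. Theorem 4 is exact, but its weights are tuned. We do not claim that this equilibrium is the only stationary one, or that it is a limit of finite-horizon equilibria.

## IV. Some Networks that Reverse Influence

An *entourage* is a regular network with one leader, called its *head*. It has a designated player $o$, the *speaker*, and designated players called *scouts*. Each scout listens only to the head, with weight $1$. Let $H$ be the player block of the limiting feedback matrix.

We associate two numbers with a scout $c$. If the link of $c$ is redirected to a new leader, then $a_c$ is the coefficient of that leader in the speaker's long-run opinion. The second number is
$$b_c=\int_0^\infty (e^{-Ht}\mathbf 1)_o\,(e^{-Ht}H^{-1}e_c)_o\,dt .$$
The *simple entourage* has one player $o=c$, with $a_c=1$ and $b_c=1/2$.

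Start from a network with cost matrices $Q_i$, possibly zero. Attach finitely many entourages $\alpha$, identifying the head of each with a player $i(\alpha)$. Given $\mu>0$, numbers $\gamma_{ck}\ge0$ and a small $\varepsilon>0$, form a network $\mathcal N_\varepsilon$ as follows:

- Multiply the weights within each entourage, including those on its head, by $\varepsilon^{-4}$.
- Let each scout $c$ of $\alpha$ listen to each original agent $k\neq i(\alpha)$ with weight $\varepsilon^{-3}\gamma_{ck}$.
- Let each head listen to each of its speakers with weight $\varepsilon^{-2}\mu$.

For a scout $c$ with head $i$, put $\Gamma_c=\sum_k\gamma_{ck}(e_i-e_k)(e_i-e_k)'$. The *reduced system* is
$$\begin{aligned}
\dot P_i&=Q_i+\mu\sum_{\alpha:\,i(\alpha)=i}\ell_\alpha\ell_\alpha'+f_if_i'-F'P_i-P_iF,\\
\dot V_c&=\Gamma_c-F'V_c-V_cF,\\
\ell_\alpha&=\sum_{c\text{ scout of }\alpha}a_c(\Gamma_c+\mu b_cV_c)e_{i(\alpha)},
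\end{aligned} \tag{6}$$
with zero initial values. Its trajectories, regularity and long-run opinions are defined as for (3).

**Proposition 1.** *(i) If (6) is solvable on $[0,T]$, then so is the system (3) of $\mathcal N_\varepsilon$ for small $\varepsilon$. As $\varepsilon\to0$, the trajectories of the original agents converge uniformly to those of (6). The difference between each added agent and its head tends to zero uniformly on $[\delta,T]$, for every $\delta>0$.*

*(ii) If (6) is regular, then so is $\mathcal N_\varepsilon$ for small $\varepsilon$, and the long-run opinions converge in the same way. If there are leaders, the inverse of the player block of the limiting feedback matrix, restricted to the original players, converges to $F_{NN}^{-1}$.*

Thus a head behaves as if it had the additional cost $\mu(\ell_\alpha'x)^2$. The term $\Gamma_c$ reports the scout's disagreements. The term $V_c$ is the scout's attempt to manipulate the head.

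**Proposition 2.** *There is an entourage with two scouts $c_+$ and $c_-$ such that $a_{c_+}>0>a_{c_-}$.*

This is the main step. A head with one manipulating scout is a relay that transmits some oscillating signals better than constant ones. A long chain of relays amplifies this effect, as in the string instability of vehicle platoons [19], until the integrated response to a positive initial opinion becomes negative. Used as an entourage, the chain has $b_c<0$. Its scout then pulls the head by moving in the opposite direction, which produces a negative long-run weight. Once both signs are available, $\ell_\alpha'x$ can approximate any linear form in the differences of opinion.

## V. Conclusion

In the game of [1], conformist motives lead to averaging when agents commit to their opinion paths. When they react to one another, suitable networks of conformists approximate general convex quadratic opinion games. A consensus can then lie anywhere, followers can be more extreme than all their leaders, and a stationary equilibrium can ignore a leader altogether.

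Our proofs give no useful bounds on the number of agents or on the ratios of the weights. It remains open how small such networks can be, and whether symmetric weights $w_{ij}=w_{ji}$ permit the same behavior.

## Appendix

### A1. Two facts about regular systems

We treat (3) and (6) together, and say that $V_c$ belongs to the head of $c$. Every unknown $X$ belonging to player $i$ satisfies
$$\dot X=\text{const}+\textstyle\sum\ell\ell'-F'X-XF,$$
where each $\ell$ is a constant vector plus a linear combination of the $i$th columns of the unknowns belonging to $i$.

The first fact is that regularity is an open condition. A Hurwitz rest point persists, depends smoothly on the parameters, and attracts a locally uniform neighborhood. The solution from zero still enters that neighborhood after a small perturbation.

Now suppose there are leaders. The $N\times N$ blocks form a closed system; denote its limiting Jacobian by $-\mathcal L$. The columns indexed by any one leader satisfy a linear equation whose limiting matrix $-\mathcal A$ is the same for every leader. For (3),
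$$(\mathcal Ar)_j=F_{NN}'r_j+\sum_{k\in N\setminus\{j\}}(r_k)_k\,(P_j)_{NN}e_k . \tag{7}$$
Regularity means that these blocks converge and that $\mathcal L$, $\mathcal A$ and $F_{NN}$ have spectra in the open right half-plane.

**Lemma 2.** *Let $Z\neq\emptyset$ and $N=U\sqcup D$, and suppose that the matrices $Q_i,\Gamma_c$ belonging to $U$ do not involve $D$. Suppose the system of $U$ with leaders $Z$ and the system of $D$ with leaders $Z\cup U$ are regular. Then the whole system is regular, and its long-run opinions are obtained by composing those of the two parts.*

*Proof.* Along the solution from zero, the unknowns belonging to $U$ do not involve $D$, so $F_{UD}=0$. Write $F_U,F_D$ for the diagonal blocks.

Order the blocks as $DD,UD,UU$ for unknowns belonging to $U$, followed by $DD,DU,UU$ for those belonging to $D$. The linearization is then block triangular. Its diagonal blocks, with the sign changed, send $X$ to
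$$\begin{gathered}
F_D'X+XF_D,\quad \mathcal A_UX+XF_D,\quad \mathcal L_UX,\\
\mathcal L_DX,\quad \mathcal A_DX+XF_U,\quad F_U'X+XF_U .
\end{gathered}$$
For a leader column the diagonal blocks are $F_D',\mathcal A_U,\mathcal A_D,F_U'$. All these operators have spectra in the open right half-plane.

The two nonlinear blocks converge by hypothesis. Each other nonzero block solves a linear equation with convergent coefficients, convergent forcing and a Hurwitz limit, so it converges too.

Finally, multiply the rest-point equations of the $D\times(U\cup Z)$ blocks by a steady profile of $U\cup Z$. The term containing the motion of $U$ vanishes. What remains is the corresponding equation with $U$ treated as leaders, which proves the last assertion. ∎

On $L^1(0,\infty)$, define
$$K_\beta h(t)=\int_0^te^{-\beta(t-s)}h(s)\,ds,\qquad K_\beta^*h(t)=\int_0^\infty e^{-\beta s}h(t+s)\,ds .$$
Both $\beta K_\beta$ and $\beta K^*_\beta$ are contractions that converge strongly to the identity as $\beta\to\infty$.

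Append to a regular system $U$ a player $r$, to whom nobody listens, with weights $w_j$ of sum $\beta^2>0$. Its own equation is $\dot p=\beta^2-p^2$, so Lemma 2 applies. Its long-run opinion is the weighted average of those it listens to. Moreover $F_{rr}=\beta$ and, under the limiting feedback with the leaders at zero,
$$F_{rU}=-w_U'(\beta I+F_U)^{-1},\qquad x_r=e^{-\beta t}x_r(0)+K_\beta K_\beta^*\sum_jw_jx_j . \tag{8}$$

### A2. Proof of Proposition 1

*Step 1: Scaling.* Let $B$ be the set of added players. With their heads merged, the unscaled entourages form a regular network by Lemma 2. Let $Q_j^B$ be the player blocks of its cost matrices, and let $\mathcal A$ be its operator (7).

Let $x$ collect the opinions of the original agents. Let $y=x_B-Jx$, where the zero-one matrix $J$ assigns to each added player its head. Put $\Gamma_j=0$ if $j$ is not a scout, and $g_j=\Gamma_je_i$ if $i$ is the head of $j$. Let $\Delta_i=\mu\sum e_oe_o'$, summed over the speakers of $i$. The state costs of $i\in N$ and $j\in B$ are
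$$\begin{gathered}
x'Q_ix+\varepsilon^{-2}y'\Delta_iy,\\
\varepsilon^{-4}y'Q_j^By+\varepsilon^{-3}\Big(x'\Gamma_jx+2y_jg_j'x+\sum_k\gamma_{jk}y_j^2\Big).
\end{gathered}$$
Write their respective unknown quadratic forms in (3) as
$$\begin{gathered}
x'P_ix+2\varepsilon\,y'R_ix+y'Y_iy,\\
\varepsilon^{-3}x'V_jx+2\varepsilon^{-1}y'R_jx+\varepsilon^{-2}y'Y_jy .
\end{gathered}$$

Let $H,E$ have rows $e_j'Y_j,\ e_j'R_j$. Let $F,C$ have rows $e_i'P_i,\ (Je_i)'Y_i$, and zero rows for leaders. Player $i$ moves $(x,y)$ in the direction $(e_i,-Je_i)$, and player $j$ moves it in the direction $(0,e_j)$. Hence $\dot x_B=-\varepsilon^{-2}Hy-\varepsilon^{-1}Ex$ and
$$\dot x=-\hat Fx+\hat Cy,\qquad \varepsilon^2\dot y=-\hat Hy-\varepsilon\hat Ex, \tag{9}$$
where a hat denotes a correction of order $\varepsilon$.

Substitution in (3) gives the following equations. In each we omit $\varepsilon$ times a polynomial in $\varepsilon$ and the unknowns.
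$$\begin{aligned}
\varepsilon^2\dot Y_j&=Q_j^B+Y_je_je_j'Y_j-H'Y_j-Y_jH,\\
\varepsilon^2\dot Y_i&=\Delta_i-H'Y_i-Y_iH,\\
\varepsilon^2\dot R_j&=e_jg_j'+C'V_j-H'R_j-\textstyle\sum_{k\in B\setminus\{j\}}Y_je_ke_k'R_k,\\
\varepsilon^2\dot R_i&=-H'R_i-Y_iE,\\
\dot V_j&=\Gamma_j-F'V_j-V_jF,\\
\dot P_i&=Q_i+f_if_i'-F'P_i-P_iF-E'R_i-R_i'E .
\end{aligned} \tag{10}$$

*Step 2: The fast variables.* Freeze $(P,V)$. The first line of (10) is the Riccati system of the entourages, and the next three are successively linear. By regularity, their solution from zero converges to a rest point with Hurwitz Jacobian. There $H$ is block diagonal, with the blocks of Section IV, and
$$Y_i=\int_0^\infty e^{-H't}\Delta_ie^{-Ht}dt,\qquad R_i=-(H')^{-1}Y_iE .$$
Consequently
$$-E'R_i-R_i'E=(H^{-1}E)'\Delta_i(H^{-1}E).$$

It remains to compute the speakers' rows of $H^{-1}E$. Let $\iota_c\phi$ be the tuple with $\phi$ in position $c$ and zeros elsewhere, and let $\operatorname{dg}r=((r_j)_j)_j$. Redirecting the link of $c$ gives the new leader's column the forcing $-\iota_ce_c$. Therefore
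$$a_c=e_o'H^{-1}\operatorname{dg}\mathcal A^{-1}\iota_ce_c .$$
The same expression is zero if $o$ is the speaker of another entourage.

If $\phi'H^{-1}e_c=0$, then (7) gives $\mathcal A^{-1}\iota_c\phi=\iota_c(H')^{-1}\phi$, on which $\operatorname{dg}$ vanishes. Also $(H^{-1})_{cc}=1$, because row $c$ of $H$ is $e_c'$. Thus, for every $\phi$,
$$e_o'H^{-1}\operatorname{dg}\mathcal A^{-1}\iota_c\phi=a_c\,\phi'H^{-1}e_c .$$
The integral for $Y_i$ shows that $CH^{-1}e_c=\mu b_ce_{i(\alpha)}$. Applying the last display to the columns of $e_cg_c'+C'V_c$ yields $e_o'H^{-1}E=\ell_\alpha'$.

The slow equations are therefore (6), together with the equations of $V_j$ for non-scouts. These last unknowns stay zero, and they add only Hurwitz blocks when $F$ is stable.

*Step 3: Convergence of the Riccati solutions.* We use Tikhonov's theorem [20], [21] in the following form. Consider a smooth system
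$$\dot\xi=\Phi(\xi,\eta,\varepsilon),\qquad\varepsilon^2\dot\eta=\Psi(\xi,\eta,\varepsilon),$$
with a smooth root $\Psi(\xi,h(\xi),0)=0$ at which $\partial_\eta\Psi$ is Hurwitz. Suppose the solution of $\dot{\hat\eta}=\Psi(0,\hat\eta,0)$ from zero tends to $h(0)$, and the solution of $\dot{\bar\xi}=\Phi(\bar\xi,h(\bar\xi),0)$ from zero exists on $[0,T]$. Then, for small $\varepsilon$, the solution from the origin exists on $[0,T]$. It differs uniformly by $o(1)$ from
$$\big(\bar\xi(\tau),\ h(\bar\xi(\tau))+\hat\eta(\tau/\varepsilon^2)-h(0)\big).$$
By Step 2, this applies to (10).

Suppose (6) is regular. The implicit function theorem gives a nearby rest point $(\xi_\varepsilon,\eta_\varepsilon)$ and a local root $h(\xi,\varepsilon)$ of $\Psi$. Put $\tilde\xi=\xi-\xi_\varepsilon$ and $\tilde\eta=\eta-h(\xi,\varepsilon)$. Take the sum of quadratic Lyapunov functions of the reduced and fast Jacobians. In a neighborhood independent of $\varepsilon$, its derivative is at most
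$$-c_1|\tilde\xi|^2+c_2|\tilde\xi||\tilde\eta|-(c_1\varepsilon^{-2}-c_2)|\tilde\eta|^2 .$$
Here and below, $c_1,c_2$ are positive constants independent of $\varepsilon$. The rest point is thus exponentially stable and attracts a fixed neighborhood. By Tikhonov's theorem, the solution from zero enters that neighborhood.

*Step 4: Trajectories.* On $[0,T]$, the coefficients in (9) are bounded. The matrix $\hat H$ is close to its stable limit, except on an interval of length $O(\varepsilon^2)$. Hence
$$|y(t)|\le c_2e^{-c_1t/\varepsilon^2}|y(0)|+c_2\varepsilon\sup_{s\le t}|x(s)| .$$
Gronwall's inequality now proves (i). Part (ii) follows from Step 3 and the next lemma. ∎

**Lemma 3.** *Let the coefficients of (9) be constant in time and converge, as $\varepsilon\to0$, to $F,C,H,E$, with $F$ stable and $-H$ Hurwitz. Then (9) is stable for small $\varepsilon$. Moreover, $x(t)\to e^{-Ft}x(0)$ and $y(t)\to0$ uniformly on $[\delta,\infty)$. The resolvent entries between original agents converge to those of $(sI+F)^{-1}$, locally uniformly off its poles. With leaders, the same holds for the player blocks.*

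*Proof.* With leaders, subtract the steady state, which converges. Without leaders, take $x$ modulo $\mathbf 1$. Let $\Sigma_1,\Sigma_2$ be Lyapunov matrices for $-F$ and $-H$. The derivative of $x'\Sigma_1x+\varepsilon y'\Sigma_2y$ is at most
$$-c_1|x|^2+c_2|x||y|-c_1\varepsilon^{-1}|y|^2 .$$
This gives stability and exponential decay of $x$, uniformly in $\varepsilon$.

The second equation of (9) then gives $\int_0^\infty|y|\,dt=O(\varepsilon)$ and $\sup_{t\ge\delta}|y|=O(\varepsilon)$. Variation of constants in the first equation proves convergence of $x$.

Finally, the Laplace transforms $\check x,\check y$ satisfy
$$(sI+\hat F)\check x-\hat C\check y=x(0),\qquad(\varepsilon^2sI+\hat H)\check y+\varepsilon\hat E\check x=\varepsilon^2y(0).$$
Letting $\varepsilon\to0$ proves the assertions about resolvents. ∎

### A3. Proof of Proposition 2

Suppose a player $m$ has one entourage, with one scout, which has a single additional link with parameter $\gamma$ to a leader $z$. Put $d=e_m-e_z$ and $V_c=\gamma V$. In (6), the added cost matrix and the equation for $V$ become
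$$\kappa(d+\rho Ve_m)(d+\rho Ve_m)',\qquad \dot V=dd'-F'V-VF, \tag{11}$$
where $\kappa=\mu a_c^2\gamma^2$ and $\rho=\mu b_c$. If $a_cb_c\ne0$, we can obtain every $\kappa>0$ and every $\rho$ with the sign of $b_c$. Write $p=(P_m)_{mm}$ and $v=V_{mm}$.

*Step 1: A relay.* Fix $\nu\in(0,1)$. Give $m$ the simple entourage and no other costs, with $\rho/(2+\rho)=\nu$ and $\kappa=(1+\rho/2)^{-2}$. With $q=2v$ and $\chi(q)=1-\nu+\nu q$,
$$\dot p=\chi(q)^2-p^2,\qquad \dot q=2-2pq .$$
The solution from zero enters the positive quadrant and stays there. The function
$$\tfrac12(p-1)^2+\int_1^q\frac{\chi(s)^2-1}{2s}\,ds$$
is proper on $\{p\ge0,\ q>0\}$, and its derivative is
$$-(p-1)^2(p+1)-(\chi(q)^2-1)(q-1)/q .$$
This is negative except at $(1,1)$, so $(p,v)\to(1,\frac12)$. The Jacobian in $(p,q)$ and the matrix for a leader column of $(P_m,V)$ are
$$\begin{pmatrix}-2&2\nu\\-2&-2\end{pmatrix},\qquad\begin{pmatrix}-1&2\nu\\-1/2&-1\end{pmatrix}.$$
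Both are Hurwitz, so the relay is regular.

*Step 2: A chain of relays.* Consider regular reduced systems with one leader and the value of $\mu$ from Step 1. We require a player $c$ that has no entourage and listens only to the leader, with weight $1$. Call $h$ *attainable* if it is a positive multiple of $t\mapsto(e^{-Ft})_{m_0c}$ for a player $m_0$ of such a system. For example, $e^{-t}$ is attainable. Define a bounded operator on $L^1(0,\infty)$ by
$$\mathcal T_\nu h=K_1\Big(h-\int_0^\infty\sqrt\nu\,e^{-s}\sin(\sqrt\nu s)\,h(\cdot+s)\,ds\Big).$$
We claim that if $h$ is attainable, then $\mathcal T_\nu h$ is an $L^1$ limit of attainable functions.

Let $h=(e^{-Ft})_{m_0c}$ in a system $U$. Add a relay $m$. Then add a player $r$ that listens to $m$ with weight $\beta^2-1$ and to $m_0$ with weight $1$, where $\beta>1$. The result is regular by Lemma 2, and (8) gives $F_{rm}=1-\beta$. From the initial profile $e_c$, we have $x_m=0$ and $x_r=K_\beta K_\beta^*h$.

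Now let $m$ listen to $r$ with a small weight $\eta$. Regularity persists. Put $O=U\cup\{r\}$, and differentiate the rest-point equations at $\eta=0$. The derivative of $V_{OO}$ is zero. The derivative of $(P_m)_{OO}$ is
$$X=\int_0^\infty e^{-F_O't}e_re_r'e^{-F_Ot}dt .$$
Since $F_Oe_r=\beta e_r$, we have $e_r'X=e_r'(\beta I+F_O)^{-1}$. The derivatives $\tilde p,\tilde v$ of the rows $(P_m)_{mO},V_{mO}$ satisfy
$$\tilde p(I+F_O)-2\nu\tilde v=-e_r'-F_{rm}e_r'X,\qquad \tilde v(I+F_O)=-\tfrac12\tilde p .$$
The right side of the first equation is $-e_r'(I+F_O)(\beta I+F_O)^{-1}$. Therefore
$$-\tilde p=e_r'(\beta I+F_O)^{-1}\Big(I-\nu\big[(I+F_O)^2+\nu I\big]^{-1}\Big).$$

The Laplace transform of $\sqrt\nu e^{-t}\sin(\sqrt\nu t)$ is $\nu/((1+s)^2+\nu)$. It follows that, as $\eta\to0$,
$$x_m/\eta\ \to\ K_1\big(-\tilde p\,e^{-F_Ot}e_c\big)=\mathcal T_\nu K_\beta^*K_\beta K_\beta^*h\quad\text{in }L^1 .$$
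Multiplying by $\beta^3$ and letting $\beta\to\infty$ proves the claim. By induction, every $\mathcal T_\nu^ne^{-t}$ is a limit of attainable functions.

*Step 3: A negative integral.* We show that
$$\alpha_n=\int_0^\infty\mathcal T_1^ne^{-t}\,dt$$
is negative for some $n$. Put $\varphi(\zeta)=\sum_n\alpha_n\zeta^n$ and
$$\zeta(s)=(1-s)\big(1+(1+s)^{-2}\big).$$
Direct computation gives $(I-\zeta(s)\mathcal T_1)e^{-st}=e^{-t}$ for $\operatorname{Re}s>0$. For $s$ near $1$, the Neumann series therefore gives
$$s\,\varphi(\zeta(s))=1 . \tag{12}$$

We have $d\zeta/ds<0$ on $[0,1]$, $\zeta(1)=0$ and $\zeta(0)=2$. Hence $\varphi$ continues analytically along $[0,2)$. Suppose all $\alpha_n\ge0$. By Pringsheim's theorem [22, Thm. IV.6], a power series with nonnegative coefficients is singular at its radius of convergence, if that radius is finite. Thus $\varphi$ is analytic for $|\zeta|<2$.

Consider the polygonal path $1\to1+\mathrm i\to-1+\mathrm i$. On its first segment, $|\zeta|\le5/4$. On its second, write $s=t-1+\mathrm i$ with $0\le t\le2$. Then
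$$|\zeta|^2=\big((2-t)^2+1\big)(t^2+4)\Big(\frac t{t^2+1}\Big)^2 .$$
The product of the first two factors has second derivative $12t^2-24t+18>0$. Its values at $0,\frac12,2$ are $20,\frac{221}{16},8$. Hence $|\zeta|^2\le20(2/5)^2<4$ on $[0,\frac12]$, and $|\zeta|^2\le14/4<4$ on $[\frac12,2]$.

So (12) continues along the whole path. At its end, $\zeta=0$ and $\varphi(0)=1$, which gives $-1+\mathrm i=1$, a contradiction.

Fix $n$ with $\alpha_n<0$. The integral stays negative with $\mathcal T_\nu$ in place of $\mathcal T_1$ for some $\nu<1$. Step 2 and Proposition 1(ii) now give a regular *network* with one leader, a scout $c$ and a player $m$ such that
$$G:=\int_0^\infty(e^{-Ft})_{mc}\,dt=(F_{NN}^{-1})_{mc}<0 .$$

*Step 4: An entourage with $a_c\ne0$ and $b_c<0$.* Append a speaker $o$ with weights $1$ on $m$, $\lambda$ on $c$ and $\beta^2-1-\lambda$ on the leader. Then $a_c=(a+\lambda)/\beta^2$, where $a$ is independent of $\lambda$ and $\beta$. Choose $0<\lambda<-G$ with $a+\lambda\ne0$.

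Let $h=(e^{-Ft})_{mc}+\lambda e^{-t}$. By (8), $(e^{-Ht}\mathbf 1)_o$ differs from $e^{-\beta t}$ by $O(\beta^{-2})$ in $L^1$. Also, uniformly in $t$,
$$\beta^2(e^{-Ht}H^{-1}e_c)_o=\int_t^\infty\beta^2K_\beta K_\beta^*h\ \to\ \int_t^\infty h .$$
Thus $\beta^3b_c\to G+\lambda<0$. Fix a large $\beta$.

*Step 5: A negative long-run weight.* Let a new player $m$ listen to a leader $z_+$ with weight $1$. Give it the entourage of Step 4, with the scout linked to a second leader $z_-$. In (11), take $\rho=-3/2$ and $\kappa$ small. With $\tilde p=(P_m)_{mz_-}$ and $\tilde v=V_{mz_-}$,
$$\begin{aligned}
\dot p&=1+\kappa(1+\rho v)^2-p^2,&\dot v&=1-2pv,\\
\dot{\tilde p}&=\kappa(1+\rho v)(\rho\tilde v-1)-p\tilde p,&\dot{\tilde v}&=-1-p\tilde v-v\tilde p .
\end{aligned}$$
At $\kappa=0$ the system is regular, with limit $(p,v,\tilde p,\tilde v)=(1,\frac12,0,-1)$. It remains regular for small $\kappa>0$. The long-run weight of $z_-$ in $x_m$ is then
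$$-\tilde p/p=\kappa(1+\rho/2)(1+\rho)+O(\kappa^2)=-\kappa/8+O(\kappa^2)<0 .$$

By Proposition 1(ii), there is a regular network in which this weight is negative. The weight of $z_+$ is positive, since the two weights sum to one. Replace $z_\pm$ by scouts $c_\pm$ of a common head, and let $m$ be the speaker. Lemma 2 shows that this is the required entourage. ∎

### A4. Proofs of Theorems 1 and 3

Write each cost matrix of the given game as a finite sum $\sum\ell\ell'$ with $\ell'\mathbf 1=0$. Start from the network without links. For each term $\ell\ell'$ of player $i$, attach to $i$ a copy of the entourage of Proposition 2. Choose $\gamma^0_{c_\pm k}\ge0$ such that
$$a_{c_+}\gamma^0_{c_+k}+a_{c_-}\gamma^0_{c_-k}=-\ell_k,\qquad k\ne i .$$
Then $\sum_ca_c\Gamma_c^0e_i=\ell$. Put $\gamma=\mu^{-1/2}\gamma^0$ and $V_c=\mu^{-1/2}V_c^0$. In (6) we obtain
$$\sqrt\mu\,\ell_\alpha=\ell+\mu\sum_ca_cb_cV_c^0e_i,\qquad \dot V_c^0=\Gamma_c^0-F'V_c^0-V_c^0F . \tag{13}$$

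This system is polynomial in $\mu$. At $\mu=0$, it consists of the system (3) of the given game, followed by linear equations for $V_c^0$. It is solvable on $[0,T]$, and it is regular if the game is. For small $\mu>0$, these properties persist, and the trajectories and long-run opinions change little.

Fix such a $\mu$ and apply Proposition 1 with small $\varepsilon$. The community $N_i$ consists of $i$ and its entourages. All convergences are uniform over bounded initial profiles, by linearity. Finally, give all missing links of the players a sufficiently small positive weight. This proves Theorem 1.

For Theorem 3, apply Theorem 1 to the state costs $(x_i-(\Theta z)_i)^2$. Each player alone has the equation $\dot p=1-p^2$ and the long-run opinion $(\Theta z)_i$. The game is regular by Lemma 2. ∎

### A5. Proof of Theorem 2

We work on $\mathcal X=\mathbb R^N/\mathbb R\mathbf 1$. For stable $F$ with rows $f_i'$, let $P_i$ solve
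$$F'P_i+P_iF=Q_i+f_if_i'.$$
Write a deviation as $u_i=v-f_i'x$. Differentiating $x'P_ix$ gives
$$2L_i^T=-\big[x'P_ix\big]_0^T+\int_0^T\big(v^2+2v(P_ie_i-f_i)'x\big)dt . \tag{14}$$
If $P_ie_i\ne f_i$, a short deviation from a suitable initial profile is profitable. Thus an equilibrium has $P_ie_i=f_i$, which means that $(P_i)$ is a rest point of (3).

Conversely, suppose $P_ie_i=f_i$ and $Q_i$ is positive definite on $\mathcal X$, as it is in a complete network. In $\mathcal X$ we have $|\dot x|\le c_2(|x|+|u_i|)$. Therefore
$$|x(T)|^2\le c_2(1+L_i^T),\qquad\text{and }x(T)\to0\text{ in }\mathcal X\text{ if }L_i^\infty<\infty . \tag{15}$$
By (14), no deviation is profitable.

*Proof of (i).* We follow [13]. Let $g=(\mathrm i\omega I+F)^{-1}e_i$, taken in the complexification of $\mathcal X$. Then $f_i'g=1-S_i$, and the equation for $P_i$ gives
$$2\operatorname{Re}\,(P_ie_i-f_i)'g=g^*Q_ig+|S_i|^2-1 . \tag{16}$$
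In equilibrium the left side is zero, so $|S_i|\le1$. ∎

*Proof of (ii).* We first find positive definite costs for which $F$ is an equilibrium, by Kalman's spectral factorization argument. Let $\mathcal C\subset\mathcal X$ be the smallest $F$-invariant subspace containing $e_i$. Let $d$ be its dimension and $\chi(s)=\det(sI+F|_{\mathcal C})$.

By (5), for small $\theta>0$ the function
$$|\chi(\mathrm i\omega)|^2\big(1-|S_i|^2-\theta|g|^2\big)$$
is a nonnegative even polynomial in $\omega$ of degree at most $2d-2$. It is thus the squared modulus of a real polynomial in $\mathrm i\omega$ of degree less than $d$. Since $e_i$ is cyclic in $\mathcal C$, that polynomial is $\chi h'g$ for some $h$.

On $\mathcal C$, take $Q_i=\theta I+hh'$ and the corresponding $P_i$. By (16), the stable, strictly proper rational function $(P_ie_i-f_i)'g$ has zero real part on the imaginary axis. It therefore vanishes, and $P_ie_i=f_i$ on $\mathcal C$.

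Extend $P_i$ to a symmetric form on $\mathcal X$ with $P_ie_i=f_i$. Add a large multiple of the pullback of a form $P_0$ on $\mathcal X/\mathcal C$ with $F'P_0+P_0F\succ0$. Then $P_ie_i=f_i$ still holds, and
$$Q_i:=F'P_i+P_iF-f_if_i'\succ0\quad\text{on }\mathcal X .$$

Next we realize these costs by conformists. For use in A6, we treat all matrices $\tilde F$ with $\tilde F\mathbf 1=0$ in a small compact neighborhood $\mathcal U$ of $F$. Choose $P_i(\tilde F)$ affinely, with $P_i(\tilde F)e_i=\tilde f_i$ and $P_i(F)=P_i$, and define $Q_i(\tilde F)$ by the formula above.

Every positive definite form is a sum of rank-one forms $\ell\ell'$ that constitute a basis of the symmetric forms. Indeed, this holds for $\sum_ke_ke_k'+\sum_{k<l}(e_k+e_l)(e_k+e_l)'$, and all positive definite forms are congruent. Thus, on $\mathcal U$,
$$Q_i(\tilde F)=\sum_\alpha t_{i\alpha}\ell_{i\alpha}\ell_{i\alpha}',\qquad t_{i\alpha}>0,$$
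with a fixed basis for each $i$. Use the construction of A4 for each $\ell_{i\alpha}$, with $\gamma^0$ multiplied by $\sqrt{t_{i\alpha}}$.

In the rest-point equations of (10), *fix* $P_i=P_i(\tilde F)$, and regard the numbers $t_{i\alpha}$ and all of $V,Y,R$ as unknowns. At $\varepsilon=0$, the variables $Y,R$ can be eliminated with an invertible Jacobian. After the rescaling (13), the remaining Jacobian at $\mu=0$ is block triangular. Its diagonal blocks are the basis maps $t\mapsto\sum_\alpha t_{i\alpha}\ell_{i\alpha}\ell_{i\alpha}'$ and Lyapunov operators of $\tilde F$, so it is invertible.

Apply the implicit function theorem first for small $\mu$ and then for small $\varepsilon$. We obtain networks and rest points that depend continuously on $\tilde F\in\mathcal U$, with the Jacobian still invertible. By Lemma 3 and compactness, their feedback matrices are stable. Their trajectories and resolvents approximate those of $\tilde F$, uniformly on $\mathcal U$.

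A third application of the implicit function theorem allows any sufficiently small smooth perturbation of the costs. We use it to make the networks complete. By (14) and (15), the resulting rest points are stationary equilibria. ∎

*Proof of (iii).* After slightly mixing $\pi$ with $\mathbf 1/n$, we may assume $|\pi_i|<1$. For $F=I-\mathbf 1\pi'$, we have $S_i=(s+\pi_i)/(s+1)$, so the expression in (5) equals $1-\pi_i^2$. Apply (ii) with a smaller $\delta$, and let $t\to\infty$ in (4). ∎

*Proof of (iv).* Let $\theta=\max_i|\pi_i|\le\frac12$, and put
$$h_i=e_i-\pi,\qquad P_i^*=\frac{h_ih_i'}{1-\pi_i},\qquad Q_i=(1+\pi_i)P_i^* .$$
At $P=\lambda P^*$, the right side of (3) is $(1+\pi_i)(1-\lambda^2)P_i^*$. Thus $P^*$ is a rest point, with $F=I-\mathbf 1\pi'$. By Theorem 1(ii), it suffices to show that for small $\theta$ this game is regular with limit $P^*$.

Use the norm $\|X\|=\max_i\sum_{k,l}|(X_i)_{kl}|$. The quadratic part of (3) comes from a bilinear map of norm at most $3$. All constants below therefore depend only on $M$, and not on $n$.

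Write $P=P^*+X$ and $\sigma=\sum_k\pi_kX_ke_k$. Then
$$\dot X_i=-2X_i+h_i\sigma_i'+\sigma_ih_i'+O(\|X\|^2),\qquad \sigma_i:=\frac{\sigma-\pi_iX_ie_i}{1-\pi_i}.$$
Here $\sigma_i=\sigma+O(\theta\|X\|)$ in $\ell^1$. We also have $\sum_k\pi_k^2\le M\theta$ and $\|\sum_k\pi_k(e_k'\sigma)h_k\|_1\le(1+M)\theta\|\sigma\|_1$. Hence
$$\dot\sigma=-\sigma+O(\theta\|X\|+\|X\|^2).$$
For small $\theta$, the norm $\|X\|+4(1+M)\|\sigma\|_1$ thus decays exponentially in a ball whose radius depends only on $M$.

Finally, $(\tanh\tau)P^*$ starts at zero and solves (3) up to an error $O(\theta)$. Choose a time, depending only on $M$, at which it is well inside that ball. For small $\theta$, Gronwall's inequality shows that the true solution is inside the ball at that time. ∎

### A6. Proof of Theorem 4

Let $n=5$ and
$$\pi=\tfrac14(1,1,1,1,0)',\quad \xi=(2,2,2,-6,3)',\quad \ell=\tfrac1{24}(-3,-3,-3,1,8)' .$$
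Then $\ell'\mathbf 1=\ell'\xi=\pi'\xi=0$. The matrices
$$F_{p,q}=I-\mathbf 1(\pi+p\ell)'+(1+q)\xi\ell'$$
are stable, and
$$S_i(s)=\frac{s+\pi_i+p\ell_i}{s+1}-\frac{(1+q)\xi_i\ell_i\,s}{(s+1)^2}.$$
At $p=q=0$, the quantity $(1+\omega^2)^2(1-|S_i(\mathrm i\omega)|^2)$ equals $\frac{15}{16}+\frac14\omega^2$ for $i\le4$, and $1+2\omega^2$ for $i=5$. Thus $F_{0,0}$ satisfies (5). Moreover,
$$\Big(S_5(0),\ \frac{dS_5}{ds}(0)\Big)=\Big(\frac p3,\ -\frac p3-q\Big), \tag{17}$$
which is an invertible linear function of $(p,q)$.

Apply the proof of Theorem 2(ii) to $F_{p,q}$, for $(p,q)$ in a small closed disc about the origin. In its last step, also add to the state cost of player $5$ the term $k(x_5-\hat\pi'x)^2$, with $k>0$ small. Here $\hat\pi$ is the social power vector of the full feedback matrix $\hat F$. It is a smooth function of the unknowns, so this perturbation is allowed.

By Lemma 3 and Cauchy's formula on a small circle about $s=0$, the analogue of (17) for $\hat F$ is a continuous map that can be made uniformly as close to (17) as we wish. By Brouwer's theorem, it has a zero. Fix such a point.

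Expand
$$(sI+\hat F)^{-1}=\mathbf 1\hat\pi'/s+\hat F^\#+O(s),$$
and let $r'$ be row $5$ of $\hat F^\#$. We have arranged the first two of the following identities, and the other two follow from the expansion:
$$\hat\pi_5=0,\qquad r_5=0,\qquad r'\mathbf 1=0,\qquad r'\hat F=e_5'-\hat\pi' .$$

Now introduce a leader with opinion $z$, and replace the added cost by $k(x_5-z)^2$. The result is a network that satisfies (i). Keep the strategies $-\hat Fx$, which do not involve $z$. By (14) and (15), they are optimal for every player other than $5$.

Under any deviation of player $5$, we have $\dot x=-\hat Fx+e_5v$. By the identities above, $c=\hat\pi'x$ is constant and $\frac d{dt}r'x=c-x_5$. If $\tilde L_5^T$ denotes the cost before the replacement, then
$$L_5^T=\tilde L_5^T-k(c-z)\,r'\big(x(T)-x(0)\big)+\tfrac k2(c-z)^2T .$$
The last term does not depend on the deviation.

If $\tilde L_5^\infty<\infty$, then $r'x(T)\to0$ by (15). By (14), the excess cost of the deviation tends to $\frac12\int_0^\infty v^2dt\ge0$. Otherwise, (15) gives $|r'x(T)|\le c_2(1+\tilde L_5^T)^{1/2}$, and the excess cost tends to $+\infty$.

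The strategies are therefore a stationary equilibrium. All players converge to $\hat\pi'x(0)$, whatever $z$ is. ∎
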